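# Limits of Universal Watermarking for Data Poisoning Attacks under Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Data poisoning is now used to protect datasets. Zhu, Yu and Gao proposed to disclose it with a universal watermark, a single secret vector added to every sample. Their detection guarantees require the sample to stay aligned with the key. Reordering coordinates can break this alignment while leaving the poison intact, and we study how far the guarantees extend to that setting.

A sample consists of blocks of $k$ points of fixed dimension, and each block is shuffled. The watermark does not depend on the sample, the detector is arbitrary, and a fixed error probability must be met for every distribution on $[0,1]^d$. For a small budget $\epsilon$ and $k\le e^{c/\epsilon}$, the optimal length is $\Theta(k/\epsilon^2)$ if there are enough blocks, and order $1/\epsilon^2$ blocks are necessary. With a single block, watermarking becomes possible at dimension $d=e^{\Theta(1/\epsilon)}$. For a single block and fixed $\epsilon<1/2$ with $1/(2\epsilon)\notin\mathbb Z$, the optimal length is $\Theta(d^{1-1/\lceil 1/(2\epsilon)\rceil})$ as $d\to\infty$. The constructions, like the original ones, do not clip watermarked values. The lower bounds hold with or without clipping.

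## 1 Introduction

Poisons such as unlearnable examples [2] let a data owner prevent unauthorized training. Authorized users then need to know which data have been altered. Zhu, Yu and Gao [1] address this with an additive watermark of $\ell_\infty$ budget $\epsilon$ and length $q$, the number of coordinates it changes. They show that $q=O(\sqrt d/\epsilon)$ suffices for post-poisoning watermarking, and $q=O(1/\epsilon^2)$ for poisoning-concurrent watermarking. The only assumption on the data is that they lie in $[0,1]^d$.

However, their detector must know which coordinate is which. They note that augmentations which move coordinates fall outside their proofs, and they treat augmentations empirically [1, Appendix E]. They set aside several successful removal attacks because those attacks also destroy the poison. That argument does not cover reordering. For example, reordering a poisoned point cloud [3] has no effect on a permutation-invariant network [4].

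In this paper, we ask whether any universal watermark survives reordering, and at what length. We divide a sample into $B$ blocks of $k$ points and permute each block in an unknown way. The dimension of a point is fixed, and the error probability is a fixed $\omega\le1/8$. Let $q^*$ be the least length of a scheme that works for every data distribution. We prove the following.

| Regime | Result |
|---|---|
| $\epsilon\le c$, $k\le e^{c/\epsilon}$, $B<c\epsilon^{-2}\log\frac1\omega$ | no scheme exists |
| $\epsilon\le c$, $k\le e^{c/\epsilon}$, $B\ge2\epsilon^{-2}\log\frac1\omega$ | $q^*=\Theta(k\epsilon^{-2}\log\frac1\omega)$ |
| $\epsilon<\frac12$, $k\ge(14/\omega)^{9/\epsilon}$, any $B$ | $c\,k^{1-C\epsilon}\le q^*\le(14/\omega)^{10}k^{1-\epsilon}$ |
| fixed $\epsilon<\frac12$ with $\frac1{2\epsilon}\notin\mathbb Z$, $k\to\infty$, any $B$ | $q^*=\Theta(k^{1-1/\lceil1/(2\epsilon)\rceil})$ |

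The upper bounds assume that watermarked values are not clipped.

Thus, until it is exponentially large, a shuffled block is worth only one coordinate, up to a constant factor. A detector can compute any statistic of the block's histogram, yet it cannot improve on the order achieved by the block mean. For larger blocks, one block suffices.

Both phenomena arise because a shuffled watermark acts on the histogram essentially by convolution. In Section 4, we construct random densities whose *law* is nearly invariant under every admissible convolution. In Section 5, we use convolution to plant a secret root in the generating polynomial of the histogram.

## 2 Related Work

**Data poisoning.** The closest work is [1]. It gives sufficient lengths without shuffling and leaves necessary conditions open. Availability attacks on point clouds, where the order of the points carries no information, are studied in [3].

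**Watermarking.** Additive keyed watermarks go back to spread-spectrum methods [5], and desynchronization is a classical attack on them [6]. Information-theoretic treatments include [7, 8]. Histogram specification [9] and quantization [10] read the sample before marking it, so our lower bounds do not apply to them. The impossibility results [11, 12] concern generative models and attacks that edit content. We know of no earlier distribution-free length bounds for additive watermarks under shuffling.

**Techniques.** We use several existing ideas.

- Han and Niles-Weed [13] compare shuffled samples with independent ones. Lemma A.1 is a variant of their bound, proved by their method. Related comparisons arise for noisy permutation channels [14], where the noise law is known. Here it is the unknown data distribution.
- The proof of Theorem 4.1 is related to moment matching [15]. It uses the saddle-point method [16] and the classical $\cos^2$ density of least Fisher information [17]. For $k=1$, a product density suffices. Nearly translation-invariant densities of this kind also appear in discrepancy theory [18].
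- Encoding information in polynomial zeros, so that it survives an unknown convolution, is used in blind communication [19]. Our false-positive bound is a small-value estimate of Cartan–Remez type.

## 3 Preliminaries

### 3.1 Data Poisoning

A sample $x\in[0,1]^d$ consists of $B$ blocks, each containing $k$ points of $[0,1]^b$. Thus $d=Bkb$. A point cloud has $B=1$ and $b=3$. A color image cut into $s\times s$ windows has $k=s^2$ and $b=3$.

A poison replaces $x$ by $x+\delta^p_x\in[0,1]^d$, where $\|\delta_x^p\|_\infty\le\epsilon_p$. It is chosen independently of the watermark key.

Throughout, the watermarking budget is $\epsilon\in(0,1/2)$ and the error probability is $\omega\in(0,1/8]$. Unless stated otherwise, $c,C>0$ depend only on $b$ and may change between occurrences.

### 3.2 Watermarking

Let $G=(S_k)^B$ act by permuting the points within each block.

**Definition 3.1 (Sound universal watermarking).** A vector $\delta\in[-\epsilon,\epsilon]^d$ has *length at most $q$* if at most $q$ of its coordinates are nonzero. A *scheme* consists of a random key $\zeta$, such a vector $\delta=\delta(\zeta)$, and a measurable detector $\phi(\zeta,\cdot):\mathbb R^d\to\{0,1\}$. It is *sound* if, for every $x\in[0,1]^d$ and $\pi\in G$,
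$$\mathbb P_\zeta\big(\phi(\zeta,\pi x)=1\big)\le\omega,\qquad \mathbb P_\zeta\big(\phi(\zeta,\pi(x+\delta))=0\big)\le\omega .$$
The least length of a sound scheme is $q^*$, with $q^*=\infty$ if there is none.

The first inequality is applied to clean samples and the second to poisoned samples. Together they are equivalent to the corresponding guarantee for every data distribution and every poison. Every watermark constructed in [1], including the sample-wise ones, is a function of its key alone.

### 3.3 A Threat Model That Keeps the Poison

Suppose a hypothesis class is closed under coordinate permutations, as the fully connected networks in [1] are. If $\mathcal F$ minimizes the empirical risk on a dataset, then $\mathcal F\circ\pi^{-1}$ minimizes it on the dataset permuted by $\pi$. On test inputs stored in the same layout, its predictions are unchanged. For a class of $G$-invariant networks, predictions are unchanged even if each sample receives a different permutation. In both cases, a redistributor can shuffle the data without weakening the poison.

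## 4 Limits of Watermarking under Shuffling

For a $G$-invariant distribution $P$ on $[0,1]^d$, let $Q_\delta$ be the law of $\pi(x+\delta)$, where $x\sim P$ and $\pi$ is independent and uniform on $G$. Averaging Definition 3.1 shows that a sound scheme of length $q$ requires
$$2\omega\ge1-\sup_\delta \mathrm{TV}(P,Q_\delta),\tag{1}$$
where the supremum is over watermarks of length at most $q$.

Each theorem below gives one $G$-invariant, absolutely continuous $P$ that works against all $\delta$. Proofs are in Appendices A.1–A.3.

### 4.1 Small Blocks

**Theorem 4.1 (A shuffled block is worth one coordinate).** There are $c,C>0$ such that, for $\epsilon\le c$ and $k\le e^{c/\epsilon}$, some $P$ satisfies
$$\mathrm{TV}(P,Q_\delta)^2\le1-\exp\big(-C\epsilon^2\min\{q/k,\,B\}\big)$$
for every $q$ and every watermark $\delta$ of length at most $q$. Consequently, a sound scheme requires
$$q\ge c\,\frac{k}{\epsilon^2}\log\frac1\omega\qquad\text{and}\qquad B\ge\frac c{\epsilon^2}\log\frac1\omega .$$

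**Remark 4.2.** For $B=1$, every detector has advantage $O(\epsilon)$ over guessing. This holds even if all $k$ points are marked and the detector knows both $P$ and $\delta$.

### 4.2 Large Blocks

The same construction gives a bound for all block sizes, with a constant independent of the budget.

**Theorem 4.3 (Uniform lower bound).** For every $k$, $B$ and $\epsilon$, some $P$ satisfies $\mathrm{TV}(P,Q_\delta)\le1/2$ for all watermarks of length at most $c\,k^{1-800b\epsilon}$. Hence $q^*\ge c\,k^{1-800b\epsilon}$.

For a fixed budget, a second construction gives a sharper exponent.

**Theorem 4.4 (Lower bound for a fixed budget).** Let $m=\lceil1/(2\epsilon)\rceil$. For every $k$ and $B$, some $P$ satisfies
$$\mathrm{TV}(P,Q_\delta)\le C_{\epsilon,b}\,\frac{q}{k^{1-1/m}}$$
for every $q$ and every watermark of length at most $q$. Hence $q^*\ge c_{\epsilon,b}\,k^{1-1/m}$.

**Remark 4.5.** Since $P$ does not depend on $\delta$, these bounds cover keys and detectors that are fitted to training data and evaluated on a fresh sample. They also cover clipping to $[0,1]^d$, which preserves $P$ and cannot increase total variation.

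**Remark 4.6.** The bounds persist for an effective poison. Partition the cube into cells of side at most $\epsilon_p$. Divide each cell into two parts of equal $P$-mass, labeled $+1$ and $-1$. Since $P$ is atomless, a measure-preserving map can exchange the two parts. This clean-label poison leaves the input law equal to $P$, while a classifier that is perfect on the poisoned distribution has clean accuracy zero.

## 5 Soundness of Watermarking under Shuffling

We now give matching schemes. Proofs are in Appendix A.4.

### 5.1 Small Blocks

Theorem 4.1 is matched by applying the linear watermark of [1] to block means.

**Proposition 5.1 (Block-constant watermarking).** Let $n=\lceil2\epsilon^{-2}\log(1/\omega)\rceil$. If $B\ge n$, then $q^*\le kn$.

### 5.2 Large Blocks

The next scheme uses only the first coordinate of each point in one block. Set
$$\bar m=\Big\lfloor\frac1{2\epsilon}\Big\rfloor+1,\qquad\Lambda=\frac{14}\omega,\qquad\tau=\Lambda^{-4\bar m},\qquad\rho=\Lambda^9k^{-1/\bar m}.$$
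For $y\in\mathbb R^k$, define the permutation-invariant Laurent polynomial
$$A_y(z)=\sum_{i=1}^kz^{\lfloor y_i/\epsilon\rfloor+1}.$$

**Watermarking.** Draw $r$ uniformly from $[\rho/2,\rho]$. Given $r$, draw independent $S_1,\dots,S_k\in\{-1,0,1\}$ with
$$\mathbb P(S_i=1)=\mathbb P(S_i=-1)=p_r:=\frac r{(1+r)^2}.$$
The key is $(r,S)$. The watermark is $\epsilon S$, replaced by zero if $S$ has more than $4\rho k/\omega$ nonzero entries.

**Detection.** Report a watermark in $y$ if
$$|A_y(-r)|\le\tau A_y(r)\qquad\text{or}\qquad|A_{\mathbf1-y}(-r)|\le\tau A_{\mathbf1-y}(r).$$

The choice of $p_r$ gives $\mathbb E[(-r)^{S_i}\mid r]=0$, so $-r$ becomes an approximate root after marking. An unmarked sample has only $O(1/\epsilon)$ roots, which are unlikely to lie near the secret point.

**Theorem 5.2 (Root-planting watermarking).** If $k\ge(14/\omega)^{9\bar m}$, this scheme is sound. Hence
$$q^*\le(14/\omega)^{10}\,k^{1-1/\bar m}.$$

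We have $\bar m\le1/\epsilon$, and $\bar m=m$ unless $1/(2\epsilon)$ is an integer. Combining Sections 4 and 5 gives the table in the introduction and the following corollaries.

**Corollary 5.3 (Exponential threshold).** Let $B=1$ and $\epsilon\le c$. No sound scheme exists if $k\le e^{c/\epsilon}$. One exists if $k\ge(14/\omega)^{9/\epsilon}$.

**Corollary 5.4 (Optimal exponent).** Fix $b$, $\omega$ and $\epsilon$ with $1/(2\epsilon)\notin\mathbb Z$. As $k\to\infty$, uniformly in $B$,
$$q^*=\Theta\big(k^{1-1/\lceil1/(2\epsilon)\rceil}\big).$$

**Comparison with unshuffled watermarking.** Take $B=1$, fix the budgets, and let $d\to\infty$. The budgets $16/255$ and $8/255$ used in [1] require lengths $\Theta(d^{7/8})$ and $\Theta(d^{15/16})$. Length $O(\sqrt d)$ suffices when $\epsilon>1/4$, whereas every $\epsilon<1/4$ requires $\Omega(d^{2/3})$. In the latter case, no sound scheme lies in the range $q=O(\sqrt d/\epsilon_p)$ where [1] certifies the utility of concurrent poisoning. This limits the reach of that certificate. It does not show that the poison must fail.

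## 6 Conclusion

We have determined the order of the optimal universal watermarking length under shuffling in two regimes. For small budgets and blocks of size at most $e^{c/\epsilon}$, marking block means is optimal up to a constant. For fixed budgets with $1/(2\epsilon)\notin\mathbb Z$ and growing blocks, planting a root is optimal up to a constant.

**Limitations and future work.** The constants are large, and we make no numerical claim at the dimensions of standard image datasets. The lower bounds concern worst-case distributions and watermarks that do not read the sample. The root-planting scheme uses unclipped values. We have not determined the optimal large-block length under clipping, the exponent when $1/(2\epsilon)$ is an integer, or the dependence on growing $b$.

## A Proofs

In the lower bounds, we translate the point cube to $[-\frac12,\frac12]^b$. We write $|\cdot|$ for the Euclidean norm and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities
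$$\mathrm{TV}\le H,\qquad H^2\le2\,\mathrm{TV},\qquad H^2\le\chi^2,\qquad\mathrm{TV}^2\le1-(1-H^2/2)^2 .$$
Both $H$ and TV are metrics that contract under Markov kernels. Over finite or countable products, $H^2$ and TV are subadditive and $1-H^2/2$ is multiplicative.

### A.1 From Shuffled Samples to Independent Samples

Theorem 1.2 of [13] is stated in terms of a channel capacity. We need the average divergence $\kappa$ below, so we include a proof.

**Lemma A.1 (after Han and Niles-Weed).** Let $R_1,\dots,R_k$ be probability measures with average $\bar R$. Put $\kappa=\frac1k\sum_j\chi^2(R_j\|\bar R)$. For uniform $\pi\in S_k$,
$$H\Big(\mathbb E_\pi\bigotimes_{i=1}^kR_{\pi(i)},\ \bar R^{\otimes k}\Big)\le21\kappa .$$

*Proof.* Let $\psi_j=dR_j/d\bar R-1$, and let $M$ be the Gram matrix of these functions in $L^2(\bar R)$. Each $\psi_j$ has mean zero, $\sum_j\psi_j=0$, and $\operatorname{tr}M=k\kappa$. The likelihood ratio is
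$$\sum_{S\subseteq[k]}L_S,\qquad L_S(y)=\mathbb E_\pi\prod_{i\in S}\psi_{\pi(i)}(y_i).$$
The $L_S$ are orthogonal in $L^2(\bar R^{\otimes k})$, and $L_S=0$ when $|S|=1$.

Let $\xi$ be a circular complex Gaussian vector with covariance $M$. Write $\sigma_\ell$ for the $\ell$-th elementary symmetric polynomial and $(k)_\ell=k!/(k-\ell)!$. Expanding the squares and using Wick's formula gives
$$\sum_{|S|=\ell}\|L_S\|_2^2=\frac1{(k)_\ell}\sum_{|T|=|T'|=\ell}\operatorname{per}M_{T,T'}=\frac{\mathbb E|\sigma_\ell(\xi)|^2}{(k)_\ell}.$$

Since $\sum_j\xi_j=0$ almost surely, AM–GM gives, for $z\in\mathbb C$,
$$\prod_j|1+z\xi_j|^2\le\big(1+|z|^2|\xi|^2/k\big)^k\le e^{|z|^2|\xi|^2}.$$
Cauchy's estimate on $|z|^2=\ell/|\xi|^2$ yields $|\sigma_\ell(\xi)|^2\le(e|\xi|^2/\ell)^\ell$. Minkowski's inequality gives $\mathbb E|\xi|^{2\ell}\le\ell!\,(k\kappa)^\ell$. Also $(k)_\ell\ge(k!)^{\ell/k}\ge(k/e)^\ell$. Hence the $\chi^2$-divergence is at most $\sum_{\ell\ge2}(e^2\kappa)^\ell$.

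If $e^2\kappa\le1/2$, this gives $H\le\sqrt2e^2\kappa$. Otherwise $H\le\sqrt2\le21\kappa$. ∎

### A.2 Proofs of Theorems 4.1 and 4.3

Convolution translates cumulants. We therefore construct densities whose approximate cumulants can be varied independently, and then randomize them.

Set $\iota=1/(1000b)$. For multi-indices $\alpha$ of total degree $|\alpha|\ge1$, let $w_\alpha=\eta\,4^{-|\alpha|}$. Let $\mathcal H$ consist of the series
$$h(z)=\sum_{|\alpha|\ge1}h_\alpha z^\alpha,\qquad h_\alpha\in[-2w_\alpha,2w_\alpha].$$
Fix $\eta=\eta(b)>0$ so small that $|h|$, $|\nabla h|$ and $\|\nabla^2h\|_{\rm op}$ are at most $\iota$ on the complex polydisc $\|z\|_\infty\le2$, for all $h\in\mathcal H$.

For $K\ge1$, define
$$g(z)=\tfrac12z\cdot z+h(z),\qquad f_h(x)=\Big(\frac K{2\pi}\Big)^b\int_{[-1,1]^b}e^{K(g(it)-it\cdot x)}\,dt .$$
The dot product is bilinear. The symmetry $t\mapsto-t$ shows that $f_h$ is real. Put
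$$\tilde f_h=\max(f_h,0)\,\mathbf1_{[-1/4,1/4]^b}.$$

**Lemma A.2 (Approximate positivity).** For $K\ge K_0(b)$ and $h\in\mathcal H$,
$$\|f_h-\tilde f_h\|_\infty\le CK^be^{-K/40},\qquad\int\tilde f_h\ge c .$$

*Proof.* For $s\in[-1,1]^b$, let $I_s(x)$ be the expression defining $f_h(x)$ with $it$ replaced by $s+it$. Apply Cauchy's theorem in one variable at a time. The difference $f_h(x)-I_s(x)$ is a sum of $2b$ boundary integrals, each over a set of volume at most $2^{b-1}$.

On these sets $z=u+it$, where $\|t\|_\infty=1$ and each $u_j$ lies between $0$ and $s_j$. There,
$$\operatorname{Re}\big(g(z)-z\cdot x\big)\le\sum_j\big(\tfrac12u_j^2-u_jx_j\big)-\tfrac12+\iota.\tag{2}$$

*Case 1: $|x_j|>1/4$ for some $j$.* Take $s_j=\operatorname{sign}(x_j)/4$ and all other coordinates zero. The sum in (2) is nonpositive. On the contour of $I_s$,
$$\operatorname{Re}\big(g(z)-z\cdot x\big)\le\tfrac1{32}-\tfrac1{16}+\iota\le-\tfrac1{40}.$$
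Thus $|f_h(x)|\le CK^be^{-K/40}$.

*Case 2: $\|x\|_\infty\le1/4$.* The map $s\mapsto x-\nabla h(s)$ is a contraction of $[-1,1]^b$. Its fixed point satisfies $\nabla g(s)=x$ and $|s-x|\le\iota$. By convexity,
$$\tfrac12u_j^2-u_jx_j\le\max\{0,\tfrac12s_j^2-s_jx_j\}\le\tfrac12(s_j-x_j)^2.$$
The right side of (2) is therefore at most $-1/3$, so $|f_h(x)-I_s(x)|\le CK^be^{-K/3}$.

Taylor's formula gives
$$g(s+it)-(s+it)\cdot x=g(s)-s\cdot x-\tfrac12|t|^2+E(t),\qquad|E(t)|\le\tfrac\iota2|t|^2 .$$
Let $J=\int_{[-1,1]^b}e^{-K|t|^2/2}dt\ge cK^{-b/2}$. Using $\operatorname{Re}e^w\ge2-e^{|w|}$ and rescaling $t$, we get
$$\operatorname{Re}\int_{[-1,1]^b}e^{-K|t|^2/2+KE(t)}dt\ge\big(2-(1-\iota)^{-b/2}\big)J\ge J/2 .$$

Put $x_0=\nabla h(0)$, so $|x_0|\le\iota$. We have $g(s)\ge x_0\cdot s+|s|^2/4$, and hence $g(s)-s\cdot x\ge-|x-x_0|^2$. It follows that
$$f_h(x)\ge cK^{b/2}e^{-K|x-x_0|^2}-CK^be^{-K/3}.\tag{3}$$
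Case 1 and (3) prove the first claim. Integrating (3) over $[-\frac14,\frac14]^b$ proves the second for large $K$. ∎

Let $\nu_h$ be the probability measure with density proportional to $\tilde f_h$. We enlarge $K_0(b)$ below as needed.

**Lemma A.3 (One block).** For $K\ge K_0$, there is an exchangeable, absolutely continuous law $P_{\rm blk}$ on $([-\frac12,\frac12]^b)^k$ with the following property. Suppose a fraction $p$ of $\delta_1,\dots,\delta_k\in[-\epsilon,\epsilon]^b$ are nonzero, and
$$\Delta:=p\,(e^{8bK\epsilon}-1)\le\tfrac12 .$$
Then the law $Q_{\rm blk}$ of the marked and shuffled block satisfies
$$H^2(P_{\rm blk},Q_{\rm blk})\le C\big(\Delta^2(\epsilon^2+K^{-2})+ke^{-K/50}\big).$$

*Proof.* Let $\psi(u)=\cos(\pi u/2)\mathbf1_{[-1,1]}(u)$. Draw $h_\alpha=w_\alpha U_\alpha$, where the $U_\alpha$ are independent with density $\psi^2$. Set
$$\gamma=N(0,I_b/K),\qquad P^\circ=\mathbb E_h(\nu_h*\gamma)^{\otimes k}.$$
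Obtain $P_{\rm blk}$ by replacing each point outside the cube with an independent uniform point in the cube. A replacement occurs with probability at most $2bke^{-K/32}\le ke^{-K/50}$. It therefore suffices to compare $P^\circ$ with its marked and shuffled version $Q^\circ$.

Let $\mu$ be the empirical distribution of $\delta_1,\dots,\delta_k$.

*Step 1: replace shuffling by convolution.* Apply Lemma A.1 to $R_i=N(\delta_i,I_b/K)$. By convexity of $\chi^2$ in its second argument,
$$\kappa\le\frac1{k^2}\sum_{i,j}\big(e^{K|\delta_i-\delta_j|^2}-1\big)\le2p\big(e^{4bK\epsilon^2}-1\big)\le\epsilon\Delta .$$
The last step uses $e^{\theta a}-1\le\theta(e^a-1)$ with $\theta=\epsilon/2$. Adding independent $\nu_h$-distributed points and averaging over $h$ gives
$$H\big(Q^\circ,\ \mathbb E_h(\nu_h*\mu*\gamma)^{\otimes k}\big)\le21\epsilon\Delta.\tag{4}$$

*Step 2: replace convolution by a translation of $h$.* On $\|z\|_\infty\le8$, we have $|\int e^{Kz\cdot v}\mu(dv)-1|\le\Delta$. Hence
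$$h^\mu(z)=\frac1K\log\int e^{Kz\cdot v}\mu(dv)$$
is analytic there and bounded by $2\Delta/K$. It vanishes at zero and has real coefficients. Cauchy's estimates give
$$\frac{|h^\mu_\alpha|}{w_\alpha}\le\frac{2\Delta}{\eta K}\,2^{-|\alpha|}.\tag{5}$$
In particular, $h+h^\mu\in\mathcal H$ once $K_0\ge1/\eta$.

Fubini's theorem gives the exact identity $f_h*\mu=f_{h+h^\mu}$. By Lemma A.2, the functions $\tilde f_h*\mu$ and $\tilde f_{h+h^\mu}$ differ uniformly by at most $CK^be^{-K/40}$. Both are nonnegative, are supported in $[-1,1]^b$, and have integral at least $c$. Normalizing gives $\mathrm{TV}(\nu_h*\mu,\nu_{h+h^\mu})\le e^{-K/50}$ for large $K_0$. Thus
$$H^2\big(\mathbb E_h(\nu_h*\mu*\gamma)^{\otimes k},\ \mathbb E_h(\nu_{h+h^\mu}*\gamma)^{\otimes k}\big)\le2ke^{-K/50}.\tag{6}$$

*Step 3: hide the translation in the law of $h$.* For real $a$,
$$\|\psi-\psi(\cdot-a)\|_2^2\le a^2\|\psi'\|_2^2=\pi^2a^2/4 .$$
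By subadditivity and (5), the squared Hellinger distance between the laws of $h$ and $h+h^\mu$ is at most
$$\frac{\pi^2}4\sum_\alpha(h^\mu_\alpha/w_\alpha)^2\le C\Delta^2/K^2.$$
Applying the kernel $h\mapsto(\nu_h*\gamma)^{\otimes k}$ gives
$$H\big(\mathbb E_h(\nu_{h+h^\mu}*\gamma)^{\otimes k},\ P^\circ\big)\le C\Delta/K.\tag{7}$$
The lemma follows from (4), (6), (7) and the triangle inequality. ∎

In the next two proofs, $P=P_{\rm blk}^{\otimes B}$, so $Q_\delta$ is also a product over blocks. Let $p_\beta$ be the fraction of marked points in block $\beta$, and let $H_\beta$ be the Hellinger distance in that block. Then $\sum_\beta p_\beta\le q/k$, and $H_\beta=0$ for unmarked blocks.

*Proof of Theorem 4.1.* Take $K=1/(24b\epsilon)$, which exceeds $K_0$ for small $\epsilon$. Then $\Delta_\beta=p_\beta(e^{1/3}-1)\le p_\beta/2$.

If $c$ is small enough, the hypotheses give $k^3e^{-K/50}\le\epsilon^2$. A marked block has $p_\beta\ge1/k$, so Lemma A.3 gives $H_\beta^2\le C\epsilon^2p_\beta^2$. This is at most $1$ for small $c$. Therefore
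$$1-\tfrac12H^2(P,Q_\delta)=\prod_\beta\big(1-\tfrac12H_\beta^2\big)\ge\exp\Big(-C\epsilon^2\sum_\beta p_\beta^2\Big).$$
Since $\sum_\beta p_\beta^2\le\min\{q/k,B\}$, the total variation bound follows.

Combining it with (1) and $1-\mathrm{TV}\ge(1-\mathrm{TV}^2)/2$ gives
$$4\omega\ge\exp\big(-C\epsilon^2\min\{q/k,B\}\big).$$
Finally, $\log\frac1{4\omega}\ge\frac13\log\frac1\omega$ for $\omega\le1/8$. ∎

*Proof of Theorem 4.3.* Take $K=K_1+100\log k$ with $K_1\ge K_0$. Suppose $q\le c_1ke^{-8bK\epsilon}$, where $c_1\le1/2$. Then $\sum_\beta\Delta_\beta\le c_1$, and at most $k$ blocks are marked. By Lemma A.3,
$$H^2(P,Q_\delta)\le C\big(2c_1^2+k^2e^{-K/50}\big)=C\big(2c_1^2+e^{-K_1/50}\big).$$
Choose $c_1$ and $K_1$, depending only on $b$, to make this at most $1/4$. Then $\mathrm{TV}\le1/2$, which by (1) rules out soundness. The theorem follows because
$$ke^{-8bK\epsilon}\ge e^{-4bK_1}k^{1-800b\epsilon}.\qquad∎$$

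### A.3 Proof of Theorem 4.4

Constants in this subsection may depend on $\epsilon$ and $b$. We use $m$ nested layers of geometrically decreasing mass. The change made to one layer is absorbed by the randomness of the next. The last layer is too light to be hit by a short watermark.

**The distribution.** Since $(m-1)\epsilon<1/2$, we can choose
$$0<a_0<\dots<a_{m-1}<\tfrac12,\qquad a_j>a_{j-1}+\epsilon .$$
Let $\varphi_j$ be a smooth probability density on $\mathbb R^b$ that is positive exactly on $(-a_j,a_j)^b$.

Let $(e_n)_{n\in\mathbb Z^b}$ be the real trigonometric orthonormal basis on the cube, with $e_n$ of frequency $\pm n$. Put
$$s_j=2(b+1)(m-j),\qquad w_{j,n}=\eta'(1+|n|)^{-s_j}.$$
Set $v_0=0$. For $1\le j<m$, let $v_j=\sum_n\theta_{j,n}e_n$, where the $\theta_{j,n}$ are independent and uniform on $[-w_{j,n},w_{j,n}]$. Choose $\eta'>0$ so that $\|v_j\|_\infty\le1/4$ always. Termwise differentiation shows that $v_j$ is uniformly bounded in $C^{s_j-b-1}$.

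Define
$$f_j=\varphi_j\Big(1+v_j-\int\varphi_jv_j\Big),\qquad\lambda=k^{-1/m},\qquad F_v=\frac1Z\sum_{j=0}^{m-1}\lambda^jf_j,$$
where $Z=\sum_{j=0}^{m-1}\lambda^j\ge1$. Each $f_j$ is a density between $\varphi_j/2$ and $3\varphi_j/2$. Let $P_{\rm blk}=\mathbb E_vF_v^{\otimes k}$ and $P=P_{\rm blk}^{\otimes B}$.

Consider one block with a fraction $p>0$ of marked points, and put $t=p/\lambda$. We show that
$$\mathrm{TV}(P_{\rm blk},Q_{\rm blk})\le Ct.\tag{8}$$
We may assume that $t$ is below a small constant, since otherwise (8) is trivial. In particular, $p\le t\le1/2$. Let $\mu'$ be the empirical distribution of the nonzero $\delta_i$.

*Step 1: replace shuffling by convolution.* Fix $v$. The densities $F_v(\cdot-\delta_i)$ have average
$$\bar F=(1-p)F_v+pF_v*\mu'.$$
If $\delta_i=0$, the $\chi^2$-divergence from $\bar F$ is at most $(1-p)^{-1}-1\le2p$.

If $\delta_i\ne0$, write $F_v(\cdot-\delta_i)=F'+F''$, where $F''$ is the term from layer $m-1$. The function $\varphi_j$ is bounded below on $[-a_{j-1}-\epsilon,a_{j-1}+\epsilon]^b$. Hence $f_{j-1}(\cdot-\delta_i)\le Cf_j$, and so $F'\le C\bar F/\lambda$. Also $F''\le k\bar F$ and $\int F''\le\lambda^{m-1}$. Since $k\lambda^m=1$,
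$$\int\frac{(F'+F'')^2}{\bar F}\le\frac{2C}\lambda+2k\lambda^{m-1}\le\frac{C'}\lambda .$$
Thus $\kappa\le2p+C'p/\lambda\le Ct$. Lemma A.1, averaged over $v$, gives
$$\mathrm{TV}\big(Q_{\rm blk},\mathbb E_v\bar F^{\otimes k}\big)\le Ct .$$

*Step 2: move each change to the next layer.* For $1\le j<m$, put
$$u_j=\frac{f_{j-1}*\mu'-f_{j-1}}{\varphi_j},$$
extended by zero. Among the random functions, $u_j$ depends only on $v_{j-1}$. It satisfies $\int\varphi_ju_j=0$ and is supported in a fixed compact subset of $(-a_j,a_j)^b$.

Moreover, $u_j$ is uniformly bounded in $C^{s_{j-1}-b-1}=C^{s_j+b+1}$. Integration by parts gives $|\langle u_j,e_n\rangle|\le C(1+|n|)^{-s_j-b-1}$. Hence
$$\sum_n\frac{|\langle u_j,e_n\rangle|}{w_{j,n}}\le C.\tag{9}$$

Set $v'_0=0$ and $v'_j=v_j+tu_j$. For small $t$ we have $t\|u_j\|_\infty\le1/2$, so $F_{v'}$ is a density. Since $t\lambda^j=p\lambda^{j-1}$,
$$\bar F-F_{v'}=\frac{p\lambda^{m-1}}Z\,(f_{m-1}*\mu'-f_{m-1}).$$
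Therefore $\mathrm{TV}(\bar F^{\otimes k},F_{v'}^{\otimes k})\le kp\lambda^{m-1}=t$.

*Step 3: compare the laws of $v$ and $v'$.* Let $T_j$ add $tu_j(v_{j-1})$ to $v_j$ and leave the other functions unchanged. This map is defined on all tuples of continuous functions, and $v'=T_1\circ\dots\circ T_{m-1}(v)$.

Given $(v_i)_{i\ne j}$, the map $T_j$ translates independent uniform coefficients by fixed amounts. By (9), the laws of $T_jv$ and $v$ are within $Ct$ in total variation. By data processing, the same holds for $T_1\cdots T_jv$ and $T_1\cdots T_{j-1}v$. Summing over $j$ and applying the kernel $v\mapsto F_v^{\otimes k}$ gives
$$\mathrm{TV}\big(\mathbb E_vF_{v'}^{\otimes k},P_{\rm blk}\big)\le Ct .$$

The three steps prove (8). Summing over blocks gives $\mathrm{TV}(P,Q_\delta)\le Cq/(k\lambda)$, as claimed. The bound on $q^*$ follows from (1). ∎

### A.4 Proofs of the Results in Section 5

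Both detectors are $G$-invariant, so we may ignore $\pi$.

*Proof of Proposition 5.1.* Draw independent uniform signs $\zeta_1,\dots,\zeta_n$. For $\beta\le n$, add $\epsilon\zeta_\beta$ to the first coordinate of every point in block $\beta$. Let $\bar y_\beta$ be the observed mean of these coordinates. Report a watermark if
$$\sum_{\beta\le n}\zeta_\beta(\bar y_\beta-\tfrac12)>n\epsilon/2.$$
For an unmarked sample, the summands are independent, centered and in $[-\frac12,\frac12]$. Marking adds $n\epsilon$ to the sum. By Hoeffding's inequality, each error probability is at most $e^{-n\epsilon^2/2}\le\omega$. ∎

*Proof of Theorem 5.2.* The hypothesis gives $\rho\le1$, and $\bar m\ge2$. Fix $x\in[0,1]^k$ and let $j_i=\lfloor x_i/\epsilon\rfloor+1$. Then $1\le j_i\le2\bar m$, and $j_i\le\bar m$ whenever $x_i\le1/2$.

*Length.* The length is at most $4\rho k/\omega\le\Lambda^{10}k^{1-1/\bar m}$. Given $r$, the expected number of nonzero $S_i$ is $2p_rk\le2\rho k$. By Markov's inequality, the watermark is replaced by zero with probability at most $\omega/2$.

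*False positives.* Let $z_1,\dots,z_n$ be the complex roots of $A_x$, with multiplicity, where $1\le n\le2\bar m$. Almost surely,
$$R:=\frac{A_x(r)}{|A_x(-r)|}=\prod_{l=1}^n\frac{|r-z_l|}{|r+z_l|}\le\prod_{l=1}^n\Big(1+\frac{2\rho}{\big|r-|z_l|\big|}\Big).$$
For every real $a$, direct integration gives $\mathbb E|r-a|^{-1/2}\le4/\sqrt\rho$. By AM–GM,
$$\mathbb E\,R^{1/(2n)}\le\frac1n\sum_{l=1}^n\mathbb E\Big(1+\frac{2\rho}{\big|r-|z_l|\big|}\Big)^{1/2}\le1+4\sqrt2<7 .$$
If the first test accepts, then $R^{1/(2n)}\ge\tau^{-1/(4\bar m)}=\Lambda$. This has probability at most $7/\Lambda=\omega/2$. The same bound holds for $\mathbf1-x$, so the false-positive probability is at most $\omega$.

*False negatives.* The law of $S$ is symmetric. Replacing $(x,S)$ by $(\mathbf1-x,-S)$ if necessary, we may assume that at least half of the $x_i$ are at most $1/2$. Condition on $r$. Then
$$M:=A_x(r)\ge\tfrac k2(\rho/2)^{\bar m}.$$

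Let $y=x+\epsilon S$, so that $A_y(-r)=\sum_i(-r)^{j_i+S_i}$. The definition of $p_r$ gives
$$\mathbb E(-r)^{S_i}=1-p_r\frac{(1+r)^2}r=0,\qquad\mathbb E\,r^{2S_i}=1+\frac{(1-r)^2}r\le\frac1r .$$
By independence and $j_i\ge1$,
$$\mathbb E\,A_y(-r)^2\le\sum_ir^{2j_i-1}\le M .$$
Thus $|A_y(-r)|\le\tau M/2$, except with probability at most $4/(\tau^2M)$.

Next, $A_y(r)\ge\sum_ir^{j_i}\mathbf1\{S_i\le0\}$. Since $p_r\le1/4$, this sum has mean at least $3M/4$. Its variance is at most $M/4$. By Chebyshev's inequality, $A_y(r)\ge M/2$, except with probability at most $4/M$.

Outside these two exceptional events, the first test accepts $y$. Their total probability is at most
$$\frac8{\tau^2M}\le16\Big(\frac2\Lambda\Big)^{\bar m}\le\frac{16\omega^2}{49}\le\frac\omega2 .$$
Adding the probability that the watermark was replaced by zero gives a false-negative probability of at most $\omega$. ∎
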